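# A short convergence proof for the dual-parameter double-step splitting iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cui, Huang and Xie proposed the dual-parameter double-step splitting (DDSS) method for $(W+\mathrm iT)x=b$, where $W$ is real symmetric positive semi-definite and $T$ is real symmetric positive definite. We read off the eigenvalues of its iteration matrix by subtracting a common fixed point from the two half-steps. When $W+\omega T$ is nonsingular, which is needed for their bound to be defined, this gives short proofs of their bound for the spectral radius and of their convergence conditions. It also gives their quasi-optimal parameter, with one exponent corrected and under a condition used in their proof. A necessary and sufficient condition for convergence follows as a by-product.

**Keywords:** DDSS iteration method; complex symmetric linear equations; two-stage iteration; spectral radius; convergence property

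**MSC 2020:** 65F10

## 1. Introduction

This paper concerns the linear equations

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1.1}$$

where $\mathrm i=\sqrt{-1}$, $W$ is real symmetric positive semi-definite (SPSD), and $T$ is real symmetric positive definite (SPD).

Many iterations for (1.1) descend from the Hermitian and skew-Hermitian splitting method of Bai, Golub and Ng [2] and its modification by Bai, Benzi and Chen [1]. One of them is the double-step scale splitting (DSS) method of Zheng, Huang and Peng [7], which Salkuyeh [6] studied under the name TSCSP.

**The DSS iteration method** [6], [7]**:** Given $\alpha>0$ and $x^{(0)}\in\mathbb C^n$, solve for $k=0,1,2,\ldots$

$$\begin{cases}(\alpha W+T)x^{(k+1/2)}=\mathrm i(W-\alpha T)x^{(k)}+(\alpha-\mathrm i)b,\\ (\alpha T+W)x^{(k+1)}=\mathrm i(\alpha W-T)x^{(k+1/2)}+(1-\mathrm i\alpha)b.\end{cases}$$

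Li, Cui, Huang and Xie [4] introduced a second parameter $\omega\geqslant0$ and obtained the DDSS method. Their main result consists of a bound for the spectral radius, conditions under which the bound is less than one, and the value of $\alpha$ minimizing it [4, Theorems 3.1–3.3]. Their proof is the only one known to us. It forms the iteration matrix, conjugates it by $T^{1/2}$, estimates the norms of two matrix products, and quotes an extremal formula from [2], [7]. The bound is then examined by cases and by differentiation.

Our proof starts from the observation that the two half-steps of a DDSS step have a common fixed point. After it is subtracted, each half-step multiplies an eigenvector of $T^{-1}W$ by a scalar. The eigenvalues of the iteration matrix then appear in the form $q+(1-q)p$, and the bound is the triangle inequality for this number. We need no expression for the iteration matrix, no matrix norm and no derivative. The only result quoted is the simultaneous diagonalization of a symmetric matrix and an SPD matrix.

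Several ingredients are due to others. Comparing an inner iteration with the exact solution of the inner system is the standard device for two-stage methods; see Nichols [5] and Lanzkron, Rose and Szyld [3]. The factor $q$, written through $x+1/x$, belongs to the analysis of the DSS method [6], [7]. Balancing two monotone terms at a geometric mean is familiar from [2]. The division of the bound into two terms, and the estimate of $\omega\mu$ through $(\omega+\mu)^2$, are those of [4]. Our contribution is to apply the two-stage view to DDSS and to draw the results from the exact eigenvalues.

Section 2 describes the method and the fixed point. Section 3 proves the three theorems, numbered as in [4], and an exact convergence criterion. Theorem 3.1 is slightly stronger than its original, and Theorem 3.2 is unchanged. Theorem 3.3 of [4] needs two corrections, as the examples in Section 4 show. Section 5 concludes the paper. We write $\varrho(\cdot)$ for the spectral radius.

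## 2. The DDSS iteration method

Let $\alpha>0$, $\omega\geqslant0$ and $H_\omega=W+\omega T$. Multiplication by $1-\mathrm i\omega$ turns (1.1) into

$$(H_\omega+\mathrm iT)x=\mathrm i\omega Wx+(1-\mathrm i\omega)b.$$

A DDSS step is one DSS step for this system, with the right-hand side frozen at the current iterate.

**The DDSS iteration method** [4]**:** Given $x^{(0)}\in\mathbb C^n$, for $k=0,1,2,\ldots$ put $r^{(k)}=\mathrm i\omega Wx^{(k)}+(1-\mathrm i\omega)b$ and solve

$$\begin{cases}(\alpha H_\omega+T)x^{(k+1/2)}=\mathrm i(H_\omega-\alpha T)x^{(k)}+(\alpha-\mathrm i)r^{(k)},\\ (\alpha T+H_\omega)x^{(k+1)}=\mathrm i(\alpha H_\omega-T)x^{(k+1/2)}+(1-\mathrm i\alpha)r^{(k)}.\end{cases} \tag{2.1}$$

Both matrices on the left are SPD. The iteration matrix $G_{(\alpha,\omega)}$ is the map $x^{(k)}\mapsto x^{(k+1)}$ for $b=0$.

Suppose that $(H_\omega+\mathrm iT)y=r^{(k)}$. Multiplying this equation by $\alpha-\mathrm i$ and by $1-\mathrm i\alpha$ shows that both lines of (2.1) hold with $y$ in place of the three iterates, $r^{(k)}$ being kept fixed. Subtraction gives

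$$\begin{cases}(\alpha H_\omega+T)(x^{(k+1/2)}-y)=\mathrm i(H_\omega-\alpha T)(x^{(k)}-y),\\ (\alpha T+H_\omega)(x^{(k+1)}-y)=\mathrm i(\alpha H_\omega-T)(x^{(k+1/2)}-y).\end{cases} \tag{2.2}$$

## 3. Convergence property

Since $W$ is SPSD and $T$ is SPD, there is a basis $v_1,\ldots,v_n$ with $Wv_j=\mu_jTv_j$ and $\mu_j\geqslant0$. Then $H_\omega v_j=\lambda_jTv_j$, where $\lambda_j=\mu_j+\omega$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest $\lambda_j$, and put

$$f(x)=x+\frac1x,\qquad a=f(\alpha),\qquad \eta=\lambda_{\max}\sqrt{1+\lambda_{\max}^2}.$$

The statements in [4] involve $f(\lambda_{\min})$, so they presuppose $\lambda_{\min}>0$, as we do (see Remark 3.1). Let $m$ and $M$ be the minimum and maximum of $f$ on $[\lambda_{\min},\lambda_{\max}]$. These are the numbers $f_{\min}(\lambda)$ and $f_{\max}(\lambda)$ of [4], and $2\leqslant m\leqslant M$. The bound of [4] is

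$$\sigma_{(\alpha,\omega)}=\begin{cases}\sigma_1(a):=\dfrac{a-m}{a+m}+\dfrac{\eta}{a+m}, & a\geqslant\sqrt{mM},\\[3mm] \sigma_2(a):=\dfrac{M-a}{M+a}+\dfrac{\eta}{a+m}, & a\leqslant\sqrt{mM}.\end{cases}$$

**Lemma 3.1.** *Let $W$ be SPSD, $T$ be SPD, $\alpha>0$, $\omega\geqslant0$ and $\lambda_{\min}>0$. Then the eigenvalues of $G_{(\alpha,\omega)}$ are the numbers*

$$g=q+(1-q)p,\qquad\text{with}\quad q=\frac{a-f(\lambda)}{a+f(\lambda)},\quad p=\frac{\mathrm i\omega\mu}{\lambda+\mathrm i},$$

*where $(\mu,\lambda)$ runs through the pairs $(\mu_j,\lambda_j)$.*

*Proof.* Take $b=0$ and $x^{(k)}=v_j$. Then $y=pv_j$ solves $(H_\omega+\mathrm iT)y=r^{(k)}$. By (2.2), the two half-steps together multiply $x^{(k)}-y=(1-p)v_j$ by

$$\frac{\mathrm i(\lambda-\alpha)}{\alpha\lambda+1}\cdot\frac{\mathrm i(\alpha\lambda-1)}{\alpha+\lambda}=\frac{\lambda(\alpha^2+1)-\alpha(\lambda^2+1)}{\lambda(\alpha^2+1)+\alpha(\lambda^2+1)}=q. \tag{3.1}$$

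Hence $x^{(k+1)}=pv_j+q(1-p)v_j=gv_j$. The $v_j$ form a basis, so these are all the eigenvalues. □

**Theorem 3.1.** *Under the assumptions of Lemma 3.1,*

$$\varrho(G_{(\alpha,\omega)})\leqslant\sigma_{(\alpha,\omega)}-\frac{\eta}{2(a+m)}<\sigma_{(\alpha,\omega)}.$$

*Proof.* Since $q<1$, we have $|g|\leqslant|q|+(1-q)|p|$. The number $q$ decreases as $f(\lambda)\in[m,M]$ increases, so

$$|q|\leqslant\max\Big\{\frac{a-m}{a+m},\frac{M-a}{M+a}\Big\}=\sigma_{(\alpha,\omega)}-\frac{\eta}{a+m}.$$

The equality holds because the first fraction minus the second has the sign of $a^2-mM$. Also $4\omega\mu\leqslant(\omega+\mu)^2=\lambda^2$, so

$$(1-q)|p|=\frac{2f(\lambda)}{a+f(\lambda)}\cdot\frac{\omega\mu}{\sqrt{1+\lambda^2}}\leqslant\frac{\lambda\sqrt{1+\lambda^2}}{2(a+f(\lambda))}\leqslant\frac{\eta}{2(a+m)}.$$

Adding the two estimates proves the theorem. □

The next two theorems are read off from the identities

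$$1-\sigma_1(a)=\frac{2m-\eta}{a+m},\qquad 1-\sigma_2(a)=\frac{2a^2+(2m-\eta)a-\eta M}{(a+m)(a+M)}. \tag{3.2}$$

**Theorem 3.2.** *Under the assumptions of Lemma 3.1, let $\eta<2m$ and $\Delta=(2m-\eta)^2+8\eta M$. Then $\varrho(G_{(\alpha,\omega)})\leqslant\sigma_{(\alpha,\omega)}<1$ in each of the following cases:*

(a) $f(\alpha)\geqslant\sqrt{mM}$;

(b) $\frac14(\eta-2m+\sqrt\Delta)<f(\alpha)\leqslant\sqrt{mM}$.

*Proof.* In case (a), the first numerator in (3.2) is positive by assumption. In case (b), the second numerator is positive because $a$ exceeds its larger root $\frac14(\eta-2m+\sqrt\Delta)$. Now apply Theorem 3.1. □

The interval in (b) is nonempty. Indeed, $\sigma_2=\sigma_1<1$ at $\sqrt{mM}$, so this point lies beyond the only positive root of the second numerator.

**Theorem 3.3.** *Under the assumptions of Lemma 3.1, fix $\omega$. If $\eta\leqslant2m$, then $\sigma_{(\alpha,\omega)}$ attains its minimum over $\alpha>0$ at*

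$$\alpha_1^*=\frac{2}{\sqrt{mM}+\sqrt{mM-4}}\quad\text{and}\quad\alpha_2^*=\frac1{\alpha_1^*}, \tag{3.3}$$

*and, with $\kappa=M/m$, the minimum is*

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+\frac{\eta}{\sqrt{mM}+m}.$$

*If $\eta>2m$, then there is no minimizer.*

*Proof.* Both terms of $\sigma_2(a)$ decrease strictly in $a$. If $\eta\leqslant2m$, then $\sigma_1$ is nondecreasing by (3.2). The minimum is therefore taken at the junction $a=\sqrt{mM}\geqslant2$, where both branches have the stated value. The solutions of $\alpha+1/\alpha=\sqrt{mM}$ are (3.3). If $\eta>2m$, then both branches decrease strictly, while $a$ ranges over $[2,\infty)$. □

**Remark 3.1.** The excluded case $\lambda_{\min}=0$ occurs exactly when $\omega=0$ and $W$ is singular. For $\lambda=0$ we have $p=0$, and the product in (3.1) is $-1$. Thus $-1$ is an eigenvalue of the iteration matrix, and the method is not convergent for any $\alpha$; compare [6].

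**Remark 3.2.** Theorem 3.3 of [4] is printed with $(mM)^2-4$ in place of $mM-4$, although its proof arrives at the same equation $f(\alpha)=\sqrt{mM}$. Its statement also omits the condition $\eta<2m$, which its proof uses. Section 4 shows that the exponent must be changed and that a condition on $\eta$ is needed.

This completes the proof of the results of [4]. Lemma 3.1 also decides convergence exactly. In particular, the restrictions on $\alpha$ in Theorem 3.2 are needed only for $\sigma_{(\alpha,\omega)}<1$, and not for convergence.

**Corollary 3.1.** *Under the assumptions of Lemma 3.1, put $c_j=\omega\mu_j$. Then $\varrho(G_{(\alpha,\omega)})<1$ if and only if*

$$f(\alpha)>\max_{1\leqslant j\leqslant n}\frac{c_j(c_j-1)f(\lambda_j)}{1+\lambda_j^2-c_j}. \tag{3.4}$$

*This holds for every $\alpha>0$ if $\lambda_{\max}\leqslant3$, and in particular if $\eta<2m$.*

*Proof.* We drop the index $j$. Since $g=1-(1-q)(1-p)$ and $1-q=2f(\lambda)/(a+f(\lambda))>0$,

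$$|g|<1\iff(1-q)|1-p|^2<2(1-\operatorname{Re}p)\iff f(\lambda)(|p|^2-\operatorname{Re}p)<a(1-\operatorname{Re}p).$$

Here $\operatorname{Re}p=c/(1+\lambda^2)$ and $|p|^2=c^2/(1+\lambda^2)$. Moreover, $c\leqslant\lambda^2/4$ gives $1+\lambda^2-c\geqslant\frac34\lambda f(\lambda)>0$. This proves the criterion (3.4).

If $\lambda\leqslant3$, then $c-1\leqslant5/4$, so the fraction in (3.4) is at most $5c/(3\lambda)\leqslant5\lambda/12<2\leqslant a$. Finally, $\lambda_{\max}>3$ implies $\eta>\lambda_{\max}^2>2f(\lambda_{\max})\geqslant2m$. □

## 4. Test problems

Both examples can be checked by hand.

**Example 4.1.** Let $W=T=I$ and $\omega=0$. Then $m=M=2$, $\eta=\sqrt2<2m$, and

$$\sigma_{(\alpha,\omega)}=1-\frac{4-\sqrt2}{f(\alpha)+2}.$$

The only minimizer is $\alpha=1$, in agreement with (3.3). The formula printed in [4] gives $1+\sqrt3$ and its reciprocal.

**Example 4.2.** Let $W=2I$, $T=I$ and $\omega=2$. Then all $\lambda_j$ equal $4$, $m=M=17/4$, and $\eta=4\sqrt{17}>2m$. The bound $\sigma_{(\alpha,\omega)}$ decreases strictly to $1$ as $f(\alpha)\to\infty$. It thus has no minimizer and never certifies convergence.

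By Corollary 3.1, the method converges exactly when $f(\alpha)>51/13$. For instance, (2.1) gives $G_{(1,2)}=\frac1{25}(-1+32\mathrm i)I$, whose spectral radius exceeds $1$, and $G_{(4,2)}=\frac1{17}(4+16\mathrm i)I$, whose spectral radius is $4/\sqrt{17}<1$.

## 5. Conclusions

Subtracting the common fixed point of the two DDSS half-steps gives the eigenvalues of the iteration matrix directly. For $W$ SPSD, $T$ SPD and $\lambda_{\min}>0$, two scalar estimates then yield the bound of [4], with $\eta/2$ in place of $\eta$. The identities (3.2) give the convergence conditions and, for $\eta\leqslant2m$, the corrected quasi-optimal parameter. The same eigenvalues give an exact convergence criterion, which shows that $\eta<2m$ ensures convergence for every $\alpha>0$.
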